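\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cc}{\mathsf{c}}

\begin{document}

\title{Four Triangular Decompositions\\ of One Matrix in a Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Four Triangular Decompositions of One Matrix}
\institute{}
\maketitle

\begin{abstract}
A matrix over a commutative domain has a triangular decomposition starting from
each of its four corners, and each corner determines a pattern of pivots. The LDU
and Bruhat decompositions are two of the four. We ask which quadruples of patterns
belong to one matrix. The answer is the same for all infinite domains. For such
domains and $n\times m$ matrices of rank $n\le m$, we give a criterion by explicit
inequalities, which can be tested in polynomial time. For rank $n-1$ and $m=2n-2$
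the problem is NP-complete over every domain. The proof also shows that it is
NP-complete to decide whether a structure constant of the Iwahori--Hecke algebra
of the symmetric group, in the standard basis, is nonzero.
\end{abstract}

\section{Introduction}

Malaschonok and Scherbinin \cite{MS} write an arbitrary matrix over a commutative
domain as $A=\mathcal{LDU}$. The factors $\mathcal L$ and $\mathcal U$ are
nonsingular lower and upper triangular matrices, and $\mathcal D$ has at most one
nonzero entry in each row and column. The positions of these entries depend only
on $A$. We call them the \emph{pattern} of the decomposition. The pattern is also
known as the middle factor of the LEU decomposition \cite{M10} and as the rank
profile matrix \cite{DPS}.

Let $S$ be the flipped identity matrix. The decomposition of $A$ yields the
generalized Bruhat decomposition \cite{Gr} of $SA$, but not that of $A$ itself.
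It is remarked in \cite{MS} that the LU and Bruhat decompositions of a matrix cannot
in general be derived from each other; see also \cite{Du}. So one matrix carries
four patterns, which come from $A$, $AS$, $SA$ and $SAS$. We ask how they restrict
one another: \emph{which quadruples of patterns belong to one matrix?}

For two patterns of a nonsingular matrix the answer is classical. Patterns of
opposite corners are independent \cite{FZ}, and patterns of adjacent corners are
subject to one inequality in the Bruhat order \cite{De}. We know of no earlier
treatment of all four corners. For $n\times m$ matrices with $n\le m$ we prove the
following.

\begin{enumerate}
\item Over an infinite domain and in any rank, three patterns are compatible as soon
as the two adjacent pairs among them are (Theorem~\ref{th:three}).
\item The quadruples which occur are the same for all infinite domains, whatever the
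characteristic (Theorem~\ref{th:np}).
\item Over an infinite domain, the quadruples of rank $n$ which occur are described
by explicit inequalities and can be recognized in polynomial time
(Theorem~\ref{th:full}).
\item Over every domain, recognizing those of rank $n-1$ is NP-complete, already for
$m=2n-2$ (Theorem~\ref{th:hard}).
\end{enumerate}

The last result rests on a statement about the group $B$ of nonsingular upper
triangular matrices: given permutations $u,v,w$, it is NP-complete to decide whether
$BwB\subset BuB\cdot BvB$ (Theorem~\ref{th:hecke}). Equivalently, it is NP-complete
to decide whether $T_w$ occurs in the product $T_uT_v$ in the Iwahori--Hecke algebra.

The closest earlier work on this question is that of Deodhar \cite{De}, Curtis
\cite{Cu}, and Shapiro, Shapiro and Vainshtein \cite{SSV}. They decompose an
intersection of two Schubert cells into simple strata, possibly exponentially many,
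and the structure constant is a sum over these strata. To our knowledge the
complexity of deciding whether a stratum exists was not known. For comparison, the
vanishing of Schubert structure constants can be decided in probabilistic polynomial
time \cite{PR}.

\section{Preliminary. Patterns and Flags}

Let $R$ be a commutative domain with field of fractions $K$. Clearing denominators
does not change the rank of any submatrix, so we work with matrices over $K$.

We put $[n]=\{1,\dots,n\}$ and $(a,b]=\{a+1,\dots,b\}$. The submatrix in rows $I$ and
columns $J$ is $A[I,J]$. We use abbreviations such as $A[\le i,>j]$, and $*$ stands for
all rows. A permutation $w$ is identified with the matrix for which $we_j=e_{w(j)}$.
We write $w[k]=\{w(1),\dots,w(k)\}$, and $s_i$ is the transposition of $i$ and $i+1$.
The group of nonsingular lower triangular matrices is $B^-=SBS$. The sizes of $S$,
$B$ and $B^-$ are determined by the context.

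For every $A\in K^{n\times m}$ there is a unique partial permutation matrix $E(A)$
with $A\in B^-E(A)B$ \cite{M10,DPS}. It is obtained from $\mathcal D$ by replacing the
nonzero entries by ones.

\begin{definition}[of the four patterns]
The patterns of $A$ are
$$E_1=E(A),\quad E_2=E(AS)S,\quad E_3=SE(SA),\quad E_4=SE(SAS)S.$$
Equivalently,
$$A\in B^-E_1B\ \cap\ B^-E_2B^-\ \cap\ BE_3B\ \cap\ BE_4B^- .$$
A quadruple of $n\times m$ partial permutation matrices is {\bf realizable} over $R$
if it is the quadruple of patterns of a matrix over $R$.
\end{definition}

For any quadruple and $0\le i\le n$, $0\le j\le m$ we put
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_1(i,j)&=\rk E_1[\le i,\le j], &\qquad \rho_2(i,j)&=\rk E_2[\le i,>j],\\
\rho_3(i,j)&=\rk E_3[>i,\le j], & \rho_4(i,j)&=\rk E_4[>i,>j].
\end{aligned}
\end{equation}
The triangular factors preserve the ranks of the blocks in the corresponding corner.
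Hence $A$ has the pattern $E_\nu$ if and only if its blocks in that corner have the
ranks $\rho_\nu(i,j)$.

We call a quadruple \emph{consistent} if the matrices in each of the pairs $E_1,E_2$
and $E_3,E_4$ have the same nonzero rows, and those in each of the pairs $E_1,E_3$ and
$E_2,E_4$ have the same nonzero columns. (Here we compare the sets of indices.) A
realizable quadruple is consistent, because a block of full width or full height lies
in two corners. The matrices of a consistent quadruple have a common rank $r$.
Deleting the zero rows and columns of $E_\nu$ leaves a permutation matrix $w_\nu$ of
order $r$. We also put
$$\tau(i)=\rho_1(i,m),\quad \tau'(i)=\rho_3(i,m),\quad
\gamma(j)=\rho_1(n,j),\quad \gamma'(j)=\rho_2(n,j).$$

A \emph{flag} $F$ in $V=K^r$ is a chain of subspaces $F_0\subset\dots\subset F_r$ with
$\dim F_k=k$. We identify the coset $gB$ with the flag whose $k$th subspace is spanned
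by the first $k$ columns of $g$. A pair $(F,F')=(gB,g'B)$ has \emph{position} $w$ if
$g^{-1}g'\in BwB$, that is, if $\dim(F_k\cap F'_l)=|[k]\cap w[l]|$ for all $k,l$. The
group $GL_r(K)$ is transitive on the pairs with a given position.

For a permutation $u$ we put $u_l(i)=|u[l]\cap[i]|$. The Bruhat order is defined by
$u\le v$ if $u_l(i)\ge v_l(i)$ for all $l,i$. We shall use the following known result.

\begin{theorem}[Deodhar \cite{De}, Richardson \cite{Ri}]\label{th:rich}
Let $u\le v$. Over an algebraically closed field the variety $(B^-uB\cap BvB)/B$ is
nonempty and irreducible. Its closure contains the flag $yB$ whenever $u\le y\le v$.
It has a dense open subset isomorphic, over the prime field, to a split torus.
\end{theorem}

\begin{corollary}[a generic matrix of two cells]\label{cor:gen}
Let $K$ be infinite and $u\le v$. There is a matrix $X\in B^-uB\cap BvB$ over $K$ such
that $\det X[y[k],[k]]\ne0$ for all $k$ and all $y$ with $u\le y\le v$.
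\end{corollary}
\begin{proof}
Each of these minors is nonzero at a point $yB$ of the closure. So it is nonzero on a
dense open subset of the variety. The $K$-points of the torus are dense. \qed
\end{proof}

The next two lemmas translate our question into one about flags.

\begin{lemma}[vectors with two given flags]\label{lem:vec}
Let $C,C'$ be flags in $V$. Let $\gamma(0),\dots,\gamma(m)$ rise from $0$ to $r$ and
$\gamma'(0),\dots,\gamma'(m)$ fall from $r$ to $0$, by steps of size $0$ or $1$. There are
vectors $z_1,\dots,z_m$ with
$$\langle z_1,\dots,z_j\rangle=C_{\gamma(j)},\qquad
\langle z_{j+1},\dots,z_m\rangle=C'_{\gamma'(j)}\qquad(0\le j\le m)$$
if and only if $C_{\gamma(j)}+C'_{\gamma'(j)}=V$ for all $j$.
\end{lemma}
\begin{proof}
Necessity is clear. Conversely, put $V_j=C_{\gamma(j)}\cap C'_{\gamma'(j-1)}$. By the
hypothesis its dimension is $\gamma(j)+\gamma'(j-1)-r$. Its intersections with
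$C_{\gamma(j-1)}$ and with $C'_{\gamma'(j)}$ have dimensions
$\gamma(j-1)+\gamma'(j-1)-r$ and $\gamma(j)+\gamma'(j)-r$. So the first is a proper
subspace of $V_j$ when $\gamma$ jumps at $j$, and the second when $\gamma'$ jumps at $j$.
A vector space is not a union of two proper subspaces. Choose $z_j\in V_j$ outside
those of the two intersections which are proper. \qed
\end{proof}

\begin{lemma}[four flags]\label{lem:four}
A consistent quadruple of rank $r$ is realizable if and only if there are flags
$H,H',C,C'$ in $V=K^r$ such that
\begin{equation}\label{eq:pos}
\begin{gathered}
\text{the pairs } (H,C),\ (H,C'),\ (H',C),\ (H',C')\\
\text{have positions } Sw_1,\ Sw_2S,\ w_3,\ w_4S,
\end{gathered}
\end{equation}
and for all $i,j$
\begin{equation}\label{eq:open}
C_{\gamma(j)}+C'_{\gamma'(j)}=V,\qquad H_{r-\tau(i)}\cap H'_{r-\tau'(i)}=0 .
\end{equation}
The same holds for a triple $E_1,E_2,E_3$ if the position of $(H',C')$ is left free.
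\end{lemma}
\begin{proof}
A matrix of rank $r$ has the form $A=(y_i(z_j))$, where the vectors $z_j$ span $V$ and
the linear forms $y_i$ span $V^*$. Suppose that $A$ realizes the quadruple. The vectors
define flags $C,C'$ as in Lemma~\ref{lem:vec}. Let $H_{r-\tau(i)}$ be the common kernel
of $y_1,\dots,y_i$, and $H'_{r-\tau'(i)}$ that of $y_{i+1},\dots,y_n$. Then
\eqref{eq:open} holds, and
$$\rk A[\le i,\le j]=\gamma(j)-\dim\bigl(H_{r-\tau(i)}\cap C_{\gamma(j)}\bigr).$$
Since $\rho_1(i,j)=\rk w_1[\le\tau(i),\le\gamma(j)]$, these ranks are equal to
$\rho_1(i,j)$ exactly when $(H,C)$ has position $Sw_1$. The other corners are treated in
the same way.

Conversely, given the flags, apply Lemma~\ref{lem:vec} to $C,C'$ in $V$ and to the
annihilators of $H,H'$ in $V^*$. This gives $z_j$ and $y_i$, and the same formulas show
that $(y_i(z_j))$ has the required patterns. \qed
\end{proof}

\section{Matrix $A$ Has Arbitrary Rank}

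\subsection{Three corners}

By flipping the matrix we may assume that the omitted corner is the lower right one.

\begin{theorem}[three patterns]\label{th:three}
Let $R$ be infinite. Partial permutation matrices $E_1,E_2,E_3$ are the first three
patterns of a matrix over $R$ if and only if

\noindent $(\alpha)$ $E_1,E_2$ have the same nonzero rows and
$\rho_1(i,j)+\rho_2(i,j)\ge\tau(i)$ for all $i,j$;

\noindent $(\beta)$ $E_1,E_3$ have the same nonzero columns and
$\rho_1(i,j)+\rho_3(i,j)\ge\gamma(j)$ for all $i,j$.
\end{theorem}
\begin{proof}
The inequalities are necessary because rank is subadditive. For the converse take
$H=SB$, $C=w_1B$ and $C'=Lw_2SB$ with a generic $L\in B^-$. The first two positions in
\eqref{eq:pos} are then correct.

Fix $j$ and put $I=w_1[\gamma(j)]$, $I'=(w_2S)[\gamma'(j)]$. The equality
$C_{\gamma(j)}+C'_{\gamma'(j)}=V$ means that $L[[r]\setminus I,I']$ has full row rank.
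By Hall's theorem this holds for a generic lower triangular $L$ if
$k-|I\cap[k]|\le|I'\cap[k]|$ for all $k$. With $k=\tau(i)$ this is the inequality in
$(\alpha)$.

The transposed argument uses $(\beta)$ to find $H'$ for the same pair $(H,C)$. No
condition involves both $H'$ and $C'$, so Lemma~\ref{lem:four} applies. \qed
\end{proof}

\subsection{Four corners}

Fix a sequence $i_1,\dots,i_\ell\in[r-1]$. A \emph{gallery} is a sequence of flags
$F^0,\dots,F^\ell$ in which $F^t$ differs from $F^{t-1}$ in the subspace of dimension
$i_t$ and in no other. If $s_{i_1}\cdots s_{i_\ell}$ is a reduced word for $u$, then a
pair of flags has position $u$ if and only if it is joined by a gallery \cite{AB}.

A \emph{route} is a sequence of permutations $x_0=\Id,x_1,\dots,x_\ell$ in which each step
has one of three types. We attach a matrix $h_t$ to each step. With $i=i_t$, $x=x_{t-1}$
and the matrix units $e_{a,b}$, the types are
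$$
\begin{array}{llll}
\text{(a)}\quad & x(i)<x(i+1),\quad & x_t=xs_i,\quad & h_t=(\Id+\xi_te_{i,i+1})s_i,\ \ \xi_t\in K;\\
\text{(b)} & x(i)>x(i+1), & x_t=xs_i, & h_t=s_i;\\
\text{(c)} & x(i)>x(i+1), & x_t=x, & h_t=\Id+\xi_te_{i+1,i},\ \ \xi_t\in K\setminus\{0\}.
\end{array}
$$
The following lemma is a form of the decomposition of Deodhar and Curtis \cite{De,Cu},
with parameters in the manner of Marsh and Rietsch \cite{MR}. We include the short proof.

\begin{lemma}[parameters of a gallery]\label{lem:gal}
Over any field, the galleries with $F^0=B$ are exactly the sequences
$F^t=h_1\cdots h_tB$ obtained from routes. The pair $(F^0,F^t)$ has position $x_t$.
\end{lemma}
\begin{proof}
Suppose by induction that $g=h_1\cdots h_{t-1}\in Bx$. In the basis formed by the columns
of $g$, the choices of $F^t$ correspond to the lines in $\langle e_i,e_{i+1}\rangle$ other
than $\langle e_i\rangle$. Type (a) lists these lines as $\langle e_{i+1}+\xi_te_i\rangle$.
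Types (b) and (c) list them as $\langle e_{i+1}\rangle$ and
$\langle e_i+\xi_te_{i+1}\rangle$ with $\xi_t\ne0$. Since $xe_{a,b}x^{-1}=e_{x(a),x(b)}$,
in each case $gh_t\in Bx_t$. \qed
\end{proof}

\begin{theorem}[independence of the domain]\label{th:np}
The set of realizable quadruples is the same for all infinite commutative domains. It
belongs to {\rm NP}.
\end{theorem}
\begin{proof}
Let the quadruple be consistent. Concatenate reduced words for the positions which
\eqref{eq:pos} prescribes along the cycle $H,C,H',C',H$. The resulting word has length
$\ell\le2r^2$. We may take $H=B$. By Lemma~\ref{lem:gal}, the solutions of \eqref{eq:pos}
come exactly from the routes with $x_\ell=\Id$, and the four flags occupy fixed places in
the gallery.

For $t\le t'$ we have
$$\dim(F^t_k\cap F^{t'}_l)=l-\rk\,(h_{t+1}\cdots h_{t'})[>k,\le l].$$
So each of the $n+m+2$ conditions \eqref{eq:open} requires a nonzero minor of a given
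order in a given block of such a product. Finitely many nonzero polynomials over an
infinite field take nonzero values at a common point with nonzero coordinates. Hence a
route gives a solution if and only if each condition has a suitable minor which is nonzero
as a polynomial in the $\xi_t$.

Every compound matrix of $h_t$ has the form $\Pi_t+\xi_t\Pi'_t$, where $\Pi_t$ and
$\Pi'_t$ are partial permutation matrices with signs. The variables $\xi_t$ are distinct.
By the Cauchy--Binet formula, the coefficient of a monomial in a minor of
$h_{t+1}\cdots h_{t'}$ is therefore an entry of a single product of signed partial
permutation matrices. It equals $0$ or $\pm1$, and it is found in polynomial time by
following one index set through the product.

Thus a certificate consists of a route and, for each condition, a minor and a monomial
with coefficient $\pm1$. Its validity does not depend on $K$. \qed
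\end{proof}

\begin{remark}
Finite domains behave differently. The quadruple of a nonsingular $2\times2$ matrix
without zero entries is not realizable over $\mathbb F_2$.
\end{remark}

\section{Matrix $A$ Has Full Rank}

\begin{theorem}[four patterns of full rank]\label{th:full}
Let $R$ be infinite and $n\le m$. A consistent quadruple of $n\times m$ matrices of rank $n$
is realizable if and only if for each $j=0,\dots,m$ there are sets $I,I'\subset[n]$ with
$$|I|=\gamma(j),\qquad |I'|=\gamma'(j),\qquad I\cup I'=[n],$$
such that for all $0\le a\le b\le n$ and $0\le p\le j\le q\le m$
\begin{align}
\gamma(p)-\rho_1(a,p)-\rho_3(b,p)&\le|I\cap(a,b]|\le\rho_1(b,q)+\rho_3(a,q)-\gamma(q),
\label{eq:west}\\
\gamma'(q)-\rho_2(a,q)-\rho_4(b,q)&\le|I'\cap(a,b]|\le\rho_2(b,p)+\rho_4(a,p)-\gamma'(p).
\label{eq:east}
\end{align}
This can be tested in deterministic polynomial time. For $m=n$ the test takes $O(n^4)$
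operations on integers of $O(\log n)$ bits.
\end{theorem}

The families $\{y[k]: u\le y\le v\}$ which appear in the proof are positroids \cite{KLS},
and positroids are known to be defined by inequalities on cyclic intervals \cite{ARW}. We
need these inequalities in terms of corner ranks, and derive them directly.

\begin{lemma}[a permutation through a given set]\label{lem:perm}
Let $u,v$ be permutations of $[n]$, and let $I\subset[n]$ have $k$ elements. Suppose that
for all $0\le a\le b\le n$
\begin{align}
|I\cap(a,b]|&\ge v_l(b)-u_l(a)\qquad(0\le l\le k),\label{eq:low}\\
|I\cap(a,b]|&\le u_l(b)-v_l(a)\qquad(k\le l\le n).\label{eq:up}
\end{align}
Then there is a permutation $y$ with $u\le y\le v$ and $y[k]=I$.
\end{lemma}
\begin{proof}
Put $f(i)=|I\cap[i]|$ and $d_l=u_l-f$. Define
$$g_l(i)=f(i)+\min_{0\le a\le i}d_l(a)\quad(l\le k),\qquad
g_l(i)=f(i)+\min_{i\le b\le n}d_l(b)\quad(l\ge k).$$
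By \eqref{eq:up} with $a=0$ we have $d_k\ge0$, and $d_k(0)=d_k(n)=0$. So both formulas give
$g_k=f$. The term with index $i$ in the minimum shows that $g_l\le u_l$. The hypotheses
\eqref{eq:low} and \eqref{eq:up} say that $g_l\ge v_l$. In particular $g_l(0)=0$,
$g_l(n)=l$, $g_0(i)=0$ and $g_n(i)=i$.

The function $d_l$ is obtained from $d_{l-1}$ by adding $1$ at all arguments $\ge u(l)$.
The values $g_l(i)$ and $g_{l-1}(i)$ are given by minima over the same range, namely $[0,i]$
if $l\le k$ and $[i,n]$ if $l>k$. Hence $g_l(i)-g_{l-1}(i)$ is $1$ if the leftmost minimizer
of $d_{l-1}$ on this range is at least $u(l)$, and is $0$ otherwise. For both kinds of range
the leftmost minimizer is nondecreasing in $i$. So there is $y(l)\in[n]$ such that
$g_l(i)-g_{l-1}(i)=1$ exactly for $i\ge y(l)$.

It follows that $g_l(i)$ is the number of $t\le l$ with $y(t)\le i$. Since $g_n(i)=i$, the map
$y$ is a permutation. The relations $v_l\le g_l\le u_l$ and $g_k=f$ give the claim. \qed
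\end{proof}

\begin{proof}[of Theorem~\ref{th:full}]
{\it Necessity.} Let $A$ realize the quadruple, and fix $j$. Apply the Laplace expansion to a
nonzero minor of order $n$, separating the columns $\le j$ from the columns $>j$. It splits
$[n]$ into a set of independent rows of $A[*,\le j]$ and a set of independent rows of
$A[*,>j]$. Extend these sets to row bases $I$ and $I'$ of the two blocks.

For $p\le j$ the rows $I$ span the row space of $A[*,\le p]$. Hence
$$\gamma(p)\le\rho_1(a,p)+|I\cap(a,b]|+\rho_3(b,p).$$
For $q\ge j$ the rows $I\cap(a,b]$ of $A[*,\le q]$ are independent. They lie both in the span of
the rows $\le b$ and in the span of the rows $>a$. These two spaces meet in dimension
$\rho_1(b,q)+\rho_3(a,q)-\gamma(q)$. This proves \eqref{eq:west}, and \eqref{eq:east} is its
mirror image.

{\it Sufficiency.} Take $u=w_1$ and $v=w_3$. With $l=\gamma(p)$ we have $\rho_1(i,p)=u_l(i)$ and
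$\rho_3(i,p)=l-v_l(i)$. So \eqref{eq:west} is the hypothesis of Lemma~\ref{lem:perm} with
$k=\gamma(j)$. In particular $u\le v$. Let $X\in B^-w_1B\cap Bw_3B$ be the matrix of
Corollary~\ref{cor:gen}. For every $j$, every set $I$ of size $\gamma(j)$ satisfying
\eqref{eq:west} is a row basis of $X[*,\le\gamma(j)]$. In the same way we obtain
$X'\in B^-w_2SB\cap Bw_4SB$, such that every set $I'$ of size $\gamma'(j)$ satisfying
\eqref{eq:east} is a row basis of $X'[*,\le\gamma'(j)]$.

Let $\Delta=\diag(\delta_1,\dots,\delta_n)$ be nonsingular. The matrix $\Delta X'$ lies in the
same two cells as $X'$. Fix $j$ and the corresponding sets $I,I'$. Since
$[n]\setminus I\subset I'$, among the first $\gamma'(j)$ columns of $X'$ there are $n-\gamma(j)$
columns whose minor in the rows $[n]\setminus I$ is nonzero. Join these columns of $\Delta X'$ to
the first $\gamma(j)$ columns of $X$. By the Laplace expansion, the determinant of the resulting
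matrix contains the monomial $\prod_{i\notin I}\delta_i$ with a nonzero coefficient.

Choose $\Delta$ so that these $m+1$ determinants are nonzero. Then the flags $C=XB$ and
$C'=\Delta X'B$ in $K^n$ satisfy the hypothesis of Lemma~\ref{lem:vec}. Let $A$ be the matrix
whose columns are the vectors given by that lemma. Its first $j$ columns span the same space as
$X[*,\le\gamma(j)]$, and the others span the same space as $(\Delta X')[*,\le\gamma'(j)]$. So $A$
has the corner ranks \eqref{eq:rho}.

{\it Complexity.} In the unknowns $f(i)=|I\cap[i]|$, the inequalities \eqref{eq:west} are integer
bounds on differences $f(b)-f(a)$. So are the conditions $0\le f(i)-f(i-1)\le1$ and
$f(n)-f(0)=\gamma(j)$, and the requirement that $I$ contain a given set. The Bellman--Ford
algorithm decides whether such a system has an integer solution \cite[Chap.~8]{Sch}. The same
applies to \eqref{eq:east}.

For $m=n$ we have $I'=[n]\setminus I$. Then \eqref{eq:west} and \eqref{eq:east} form one system for
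each $j$, which is built and solved in $O(n^3)$ operations.

For $m>n$ we first check that \eqref{eq:west} and \eqref{eq:east} have solutions separately, and
reject otherwise. The solutions of \eqref{eq:west} are then exactly the row bases of
$X[*,\le\gamma(j)]$. One inclusion was proved above, and the other is the argument for necessity,
applied to $X$. So these solutions are the bases of a matroid, and independence in it is tested by
Bellman--Ford. The same holds for \eqref{eq:east}. It remains to decide whether $[n]$ is the union
of a basis of the first matroid and a basis of the second. The matroid union algorithm does this in
polynomial time \cite[Chap.~42]{Sch}. \qed
\end{proof}

\section{Matrix $A$ Has Rank One Less Than Full}

We reduce from the satisfiability problem in which each clause contains literals of exactly three
distinct variables. This problem is NP-complete \cite{GJ}.

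We write $\alpha^k$ for the leading principal minor of order $k$ of a square matrix, with
$\alpha^0=1$. The set $\{k:\alpha^k=0\}$ is the \emph{zero set} of the matrix. A set of integers is
\emph{sparse} if it contains no two consecutive numbers.

\subsection{Leading minors of a staircase matrix}

A \emph{word} is an arrangement in a line of $N$ row letters $\rr_1,\dots,\rr_N$ and $N$ column
letters $\cc_1,\dots,\cc_N$. An $N\times N$ matrix $M=(m_{ij})$ \emph{fits} the word if $m_{ij}=0$
whenever $\cc_j$ stands to the left of $\rr_i$.

A subword with equally many row and column letters determines a minor of $M$. Suppose that we cut
it into consecutive segments, each with equally many row and column letters. Ordering the rows and
columns as in the word makes the submatrix block triangular. Therefore
\begin{equation}\label{eq:cut}
\text{the minor of the subword}=\pm\prod(\text{minors of the segments}).
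\end{equation}

\begin{lemma}[encoding of a formula]\label{lem:sat}
From a formula one can construct in polynomial time a word with $2N$ letters and a sparse set
$J\subset[N-1]$ with the following property. For any infinite field $K$, the formula is satisfiable
if and only if some matrix over $K$ which fits the word has zero set $J$.
\end{lemma}
\begin{proof}
{\it Construction.} We build the word in steps, inserting $\rr_k$ and $\cc_k$ at step $k$. So
$\alpha^k$ is the minor of the word present after step $k$.

First we spend four steps on each variable. With these steps numbered locally, they append at the
right end the letters
\begin{equation}\label{eq:var}
\rr_2\,[\rr_1\cc_3]\,\cc_4\ \big|\ \rr_4\,[\rr_3\cc_1]\,\cc_2 .
\end{equation}
The two bracketed segments are the \emph{cores} of the variable and of its negation. A segment
$\rr\,\Lambda\,\cc$, where $\Lambda$ is a core, is a \emph{wrapped core}. The wrapped cores in
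\eqref{eq:var} are called \emph{initial}. A segment $\rr\,\cc$ which is not a core is a \emph{pair}.

Then we spend six steps on each clause. Before and after these six steps the word is a concatenation
of pairs and wrapped cores, with one wrapped core for each literal. Let
$\Lambda_1,\Lambda_2,\Lambda_3$ be the cores of the literals of the clause, from left to right. Write
$\rr^t,\cc^t$ for the letters of the $t$th of the six steps. We insert them as follows:
\begin{equation}\label{eq:clause}
\begin{aligned}
\rr\,\Lambda_1\,\cc\quad&\longrightarrow\quad
\rr\,\cc^3\ \big|\ \rr^4\,\Lambda_1\,\cc^5\ \big|\ \rr^1\,\cc,\\
\rr\,\Lambda_2\,\cc\quad&\longrightarrow\quad
\rr\,\cc^1\ \big|\ \rr^5\,\Lambda_2\,\cc^6\ \big|\ \rr^2\,\cc,\\
\rr\,\Lambda_3\,\cc\quad&\longrightarrow\quad
\rr\,\cc^2\ \big|\ \rr^6\,\Lambda_3\,\cc^4\ \big|\ \rr^3\,\cc.
\end{aligned}
\end{equation}
The set $J$ consists of the third step of each variable and the third step of each clause.

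We record two consequences of \eqref{eq:cut}.

(i) During the steps of a variable, $\alpha^k$ is, up to sign, the minor reached before these steps
times a leading minor of the block of the variable. This block has the form
$$\begin{pmatrix}
m_{11}&m_{12}&m_{13}&m_{14}\\ m_{21}&m_{22}&m_{23}&m_{24}\\
m_{31}&m_{32}&0&0\\ m_{41}&m_{42}&0&0
\end{pmatrix},$$
and the entries of its two cores are $m_{13}$ and $m_{31}$.

(ii) After the third step of a clause the word has the same segments as after the sixth, except that
$\Lambda_1,\Lambda_2,\Lambda_3$ are not wrapped. So the minor at the third step is, up to sign, the
product of the three core entries and of some factors of the minor at the sixth step.

\smallskip
{\it From a matrix to an assignment.} Let $M$ fit the word and have zero set $J$. Declare a literal
true if the entry of its core is zero. The minor at the sixth step of a clause is nonzero and the
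minor at the third is zero. By (ii), every clause contains a true literal.

Suppose that a variable and its negation are both true, so that $m_{13}=m_{31}=0$ in its block. The
leading minors of the block of orders $1$, $3$ and $4$ are then
$$m_{11},\qquad -m_{11}m_{23}m_{32},\qquad \pm\,m_{14}m_{41}m_{23}m_{32}.$$
By (i), the first and the last are nonzero and the middle one is zero, which is impossible. So the
true literals extend to a satisfying assignment.

\smallskip
{\it From an assignment to a matrix.} Fix a satisfying assignment. As the block of each variable take
$$G=\begin{pmatrix}1&0&0&1\\0&1&1&0\\1&0&0&0\\0&1&0&0\end{pmatrix}
\quad\text{or}\quad G^T,$$
whichever makes the core entry of the true literal zero. The leading minors of $G$ are $1,1,0,-1$, and
both initial wrapped cores have minor $\pm1$. In every other position which the word allows, put a new
indeterminate.

By (i), the minors $\alpha^k$ vanish as required during the steps of the variables. By (ii), they vanish
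at the third step of each clause. We must show that $\alpha^k$ is a nonzero polynomial at the other
steps of a clause.

Call a row letter and a column letter \emph{matchable} if their entry is an indeterminate. This means
that the row letter is on the left and that they do not both come from the block of one variable. It is
enough to choose disjoint matchable couples so that the remaining letters form a union of initial wrapped
cores. Indeed, the coefficient in $\alpha^k$ of the product of the chosen indeterminates is then, up to
sign, the minor of the remaining letters. This minor is $\pm1$ by \eqref{eq:cut}.

Before the first clause no couples are needed. After the sixth step of a clause, match the two letters of
each pair. In each wrapped core which is not initial, match the first letter with the third and the second
with the fourth. Every one of these couples contains a letter inserted for a clause, so it is matchable.

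After the first or the second step of a clause, use the couples chosen before this clause. Add
$(\rr^1,\cc^1)$ and, at the second step, also $(\rr^2,\cc^2)$.

After the fourth or the fifth step, treat all segments other than the three middle ones in
\eqref{eq:clause} as after the sixth step. The letters left to consider form the subword
$$\rr^4\Lambda_1\Lambda_2\Lambda_3\cc^4\qquad\text{or}\qquad
\rr^4\Lambda_1\cc^5\,\rr^5\Lambda_2\Lambda_3\cc^4 .$$
For each $t$, match its $t$th row letter with its $t$th column letter. In each couple the row letter is on
the left. The couple either contains a letter inserted for this clause or joins the cores of two distinct
variables. So it is matchable.

Since $K$ is infinite, we can give the indeterminates values for which all $\alpha^k$ with $k\notin J$ are
nonzero. \qed
\end{proof}

\subsection{The product of two Bruhat cells}

For a sparse set $J\subset[r-1]$ put $s_J=\prod_{k\in J}s_k$. This is an involution. The leading minor of
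order $k$ of a matrix in $B^-yB$ is nonzero exactly when $y[k]=[k]$. The only permutation $y$ for which this
fails exactly on $J$ is $s_J$. Hence for an $r\times r$ matrix $Z$
\begin{equation}\label{eq:zero}
Z\in B^-s_JB\quad\Longleftrightarrow\quad Z\text{ has zero set }J.
\end{equation}

The Iwahori--Hecke algebra of the symmetric group has a basis $T_x$ over $\mathbb Z[q]$, indexed by
permutations. Its multiplication is given by $T_xT_{s_i}=T_{xs_i}$ if $x(i)<x(i+1)$, and by
$T_xT_{s_i}=qT_{xs_i}+(q-1)T_x$ otherwise.

\begin{theorem}[product of Bruhat cells]\label{th:hecke}
Let $K$ be any field and let $u,v,w$ be permutations of $[r]$. Then $BwB\subset BuB\cdot BvB$ if and only
if the coefficient of $T_w$ in $T_uT_v$ is a nonzero polynomial. Deciding this, with $r$ part of the input,
is {\rm NP}-complete. It remains so for $w=Ss_J$ with $J$ sparse.
\end{theorem}
\begin{proof}
The equivalence is classical (see \cite{Cu}), and we recall the reason. Concatenate reduced words for $u$
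and $v$. The galleries which start at $B$ end exactly at the flags $gB$ with $g\in BuBvB$. By
Lemma~\ref{lem:gal}, the inclusion holds if and only if some route ends at $w$. The coefficient of $T_w$ is
the sum, over these routes, of $q^{b}(q-1)^{c}$, where $b$ and $c$ count the steps of types (b) and (c). Each
term is positive at $q=2$, which gives the equivalence. In particular the inclusion does not depend on $K$,
and a route is a certificate for it.

For hardness we may therefore take $K$ infinite. Take the word and the set of Lemma~\ref{lem:sat}, and call
this set $J_0$. Put $r=2N$ and $J=J_0\cup\{2N-k:k\in J_0\}$. The set $J$ is sparse, because
$J_0\subset[N-1]$.

Index the rows and the columns of a matrix $X\in B$ by the letters, in the order of the word. Let $P,Q$ be the
permutation matrices such that $PXQ$ has
$$\text{rows }\ \rr_1,\dots,\rr_N,\cc_N,\dots,\cc_1\qquad\text{and columns }\
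\cc_1,\dots,\cc_N,\rr_N,\dots,\rr_1 .$$
If $PXQ$ has zero set $J$, its leading $N\times N$ block fits the word and has zero set $J_0$.

Conversely, let $M$ fit the word and have zero set $J_0$. Let $X$ have ones on the diagonal, $m_{ij}$ in
position $(\rr_i,\cc_j)$, and zeros elsewhere. Then $X\in B$ and
$$PXQ=\begin{pmatrix}M&S\\S&0\end{pmatrix}.$$
For $0\le k\le N$, the leading minor of order $N+k$ of this matrix equals, up to sign, the leading minor of
order $N-k$ of $M$. So the zero set of $PXQ$ is $J$.

By \eqref{eq:zero}, the formula is satisfiable if and only if
\begin{equation}\label{eq:meet}
PBQ\ \cap\ B^-s_JB\ne\emptyset .
\end{equation}
Multiplying on the left by $S$, we see that \eqref{eq:meet} is the inclusion $BwB\subset BuBvB$ with $u=SP$,
$v=Q$ and $w=Ss_J$. \qed
\end{proof}

\subsection{Four corners}

\begin{theorem}[four patterns of rank $n-1$]\label{th:hard}
Let $R$ be any fixed commutative domain. Deciding whether a quadruple is realizable over $R$ is
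{\rm NP}-complete. This holds already for quadruples of $n\times(2n-2)$ matrices of rank $n-1$.
\end{theorem}
\begin{proof}
For infinite $R$ the problem is in NP by Theorem~\ref{th:np}. For finite $R$ the matrix itself is a
certificate. We reduce from \eqref{eq:meet}, which is NP-hard over every field by Theorem~\ref{th:hecke}.

Let $E_1,E_2,E_3,E_4$ have size $(r+1)\times2r$. Place $P$, $\Id$, $Q^{-1}$ and $s_J$ in their upper left,
upper right, lower left and lower right $r\times r$ corners respectively, and zeros elsewhere. A matrix $A$ has
these patterns if and only if it has rank $r$ and its four $r\times r$ corner blocks, in the same order,
satisfy
\begin{equation}\label{eq:blocks}
A_1\in B^-PB,\qquad A_2\in B^-,\qquad A_3\in BQ^{-1}B,\qquad A_4\in Bs_JB^- .
\end{equation}

Suppose that such a matrix exists. Its left half has rank $r$, so its right half is the left half multiplied
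by some matrix $Z$. Thus $A_2=A_1Z$ and $A_4=A_3Z$, and
$$A_1A_3^{-1}=A_2A_4^{-1}.$$
The left side lies in $B^-PBQB$ and the right side lies in $B^-s_JB$. This gives \eqref{eq:meet}.

Conversely, let $PXQ\in B^-s_JB$ with $X\in B$. Let $g$ be the row of length $r$ with $g_k=0$ for $k\in J$ and
$g_k=1$ otherwise. Let $Y$ be the $(r+1)\times r$ matrix formed by $g$ with $\Id$ below it, and let $\Phi$
consist of the first $r$ rows of $Y$. The leading minor of order $k$ of $\Phi$ is $\pm g_k$. By \eqref{eq:zero}
we have $\Phi\in B^-s_JB$, so $\Phi=L\,PXQ\,U$ with $L\in B^-$ and $U\in B$. The matrix
$$A=Y\,\bigl(\,U^{-1}Q^{-1}\quad \Phi^{-1}\,\bigr)$$
has rank $r$. Its corner blocks are $LPX$, $\Id$, $U^{-1}Q^{-1}$ and $\Phi^{-1}$, and they satisfy
\eqref{eq:blocks}. \qed
\end{proof}

\begin{corollary}[square matrices]
Over any fixed commutative domain, realizability is {\rm NP}-complete for quadruples of square matrices of
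order $2r$ and rank $r$.
\end{corollary}
\begin{proof}
Append $r-1$ zero rows at the bottom of each of the four matrices above. The pattern $E_3$ forces these rows
of $A$ to vanish. \qed
\end{proof}

\section{Example of Four Patterns on $\mathbb Z$}

We write a permutation matrix $w$ of order $3$ as $w(1)w(2)w(3)$, and consider
$$A=\begin{pmatrix}0&1&1\\1&1&1\\1&1&0\end{pmatrix},\qquad
A'=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix}.$$

The patterns of $A$ are $(213,\,231,\,312,\,132)$. In Theorem~\ref{th:full} the only choice for $j=1$ is
$I=\{2\}$, and the only choice for $j=2$ is $I=\{1,3\}$. So the sets for different $j$ need not be nested, and
they cannot always be read off from one permutation.

Now exchange the two middle patterns, which gives $(213,\,312,\,231,\,132)$. The matrix $A'$ realizes the first
three of these patterns. The matrices $A'S$, $SA'$ and $SA'S$ realize the other three triples.

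The quadruple itself fails the test at $j=1$. The upper bounds in \eqref{eq:west} for the intervals $(0,1]$ and
$(2,3]$ force $I=\{2\}$, and so $I'=\{1,3\}$. The lower bound in \eqref{eq:east} with $(a,b,q)=(1,2,2)$ requires
$2\in I'$. One can also see the obstruction directly: these patterns describe a nonsingular $3\times3$ matrix
with four zero corner entries.

\section{Conclusion}

Over an infinite domain, three triangular decompositions of a matrix restrict each other only through adjacent
pairs. The fourth brings new conditions. For matrices of full rank they are the inequalities \eqref{eq:west} and
\eqref{eq:east}. For rectangular matrices whose rank is one less, they have no polynomial time test unless
$\mathrm P=\mathrm{NP}$.

Two cases are not settled here. One is that of square matrices of order $n$ and rank $n-1$. The other is that of
matrices of full rank over a fixed finite field.

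\end{document}
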